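# A Short Proof of the Stability of Subspace HITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Subspace HITS algorithm of Ng, Zheng and Jordan ranks web pages by combining the eigenvectors of a co-citation matrix. Their main theorem says that, when all the eigenvectors are used with Lipschitz weights, the scores are stable however small the eigengaps may be. We prove this theorem, with its sharp constant, from a single inequality between the lengths of two vectors. The idea is to examine the perturbation on one unperturbed eigenvector at a time. There the unperturbed matrix acts as a scalar, and what remains is a comparison of two diagonal matrices. We compare this argument with the original proof and with the standard proofs in matrix analysis, and use it to bound the change in the scores when only the leading eigenvectors are kept.

## 1. INTRODUCTION

Link analysis infers the importance of a document from the references made to it. Since any crawl misses some of these references, a useful measure of importance should change little when a few links do. Kleinberg's HITS algorithm [6] can fail this test: it relies on a principal eigenvector, which may turn sharply when the two largest eigenvalues are close.

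Ng, Zheng and Jordan [8] proposed Subspace HITS as a remedy. It combines many eigenvectors, weighting each by a function $f$ of its eigenvalue. Their Theorem 4 states that if all eigenvectors are used and $f$ has Lipschitz constant $L$, then a symmetric perturbation $E$ of the co-citation matrix moves the scores by at most $L\|E\|_F$. (The other three theorems in [8] are quoted from their earlier work.)

This result is closely tied to a classical inequality for symmetric matrices,

$$\|f(\tilde S)-f(S)\|_F\le L\|\tilde S-S\|_F. \tag{1}$$

Inequality (1) goes back to Birman and Solomyak's theory of double operator integrals (see the survey [1]), and Kittaneh [5] proved it for normal operators. Elementary proofs are given by Bhatia [3] and Wihler [9]; see also the discussion in [2]. The simplest route to the stability theorem that we know in the literature is to take one of these proofs and then pass to the diagonal. Merely quoting (1) would hide all of the work, so we do not use it.

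In this paper, we give a proof that uses only the spectral theorem and Pythagoras' theorem. It dispenses with the central computation of the standard argument, which relates the old eigenvectors to the new ones. Its ingredients have precedents. Treating $Ex$ as the residual of an old eigenvector $x$ in the new matrix is familiar from Davis and Kahan [4]. Our inequality (5) is a special case of the single-mode estimate that Levie, Huang, Bucci, Bronstein and Kutyniok [7] use to study graph filters. Our contribution is to observe that this one-line estimate, summed over a basis, is already a complete proof of the stability theorem.

## 2. AN EXAMPLE

The mechanism can be seen in a two-site example from [8]. One site is cited by 100 pages and another by 103 other pages. Two new pages then cite both. Restricted to the two sites, the co-citation matrices are

$$S=\begin{pmatrix}100&0\\0&103\end{pmatrix},\qquad \tilde S=S+E=\begin{pmatrix}102&2\\2&105\end{pmatrix}.$$

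The eigenvalues become 101 and 106, and the eigenvectors turn by about $27^\circ$. With $f(\lambda)=\lambda^2$, the Subspace HITS scores change by the diagonal of $D=\tilde S^2-S^2$.

Now apply $E$ and $D$ to the old eigenvector $x=(1,0)^T$. On this vector, $S$ is just the number 100, so

$$Ex=(\tilde S-100I)x,\qquad Dx=(\tilde S^2-100^2I)x.$$

Only $\tilde S$ is left. The two matrices in parentheses stretch the same pair of perpendicular axes, the first by factors 1 and 6, and the second by factors 201 and 1236. Hence $Dx$ is at most $1236/6=206$ times as long as $Ex$. We did not need to know where the axes point, so the rotation of the eigenvectors played no part.

## 3. OVERVIEW OF SUBSPACE HITS

Let $A$ be the adjacency matrix of a collection of $n$ pages, and let $S=A^TA$. (Hub scores use $AA^T$ instead.) More generally, $S$ may be any real symmetric matrix. Choose an orthonormal eigenbasis $x_1,\dots,x_n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Subspace HITS with $k$ eigenvectors gives page $j$ the score

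$$a_j=\sum_{i=1}^k f(\lambda_i)(e_j^Tx_i)^2,$$

where $e_j$ is the $j$-th coordinate vector. As noted in [8], when $k=n$ the vector $a$ is the diagonal of

$$f(S)=\sum_{i=1}^n f(\lambda_i)x_ix_i^T. \tag{2}$$

This is the matrix that multiplies each eigenvector of $S$ by $f$ of its eigenvalue, so it does not depend on the choice of eigenbasis.

Tildes mark the corresponding quantities for the perturbed matrix. The squared Frobenius norm $\|M\|_F^2$ is the sum of the squares of the entries of $M$. Pythagoras' theorem, applied to each row of $M$, gives

$$\|M\|_F^2=\sum_{i=1}^n\|Mx_i\|_2^2. \tag{3}$$

## 4. ANALYSIS OF THE ALGORITHM

### 4.1 Stability with all eigenvectors

THEOREM 1 (Ng, Zheng and Jordan [8, Theorem 4]). *Let $S$ and $\tilde S=S+E$ be real symmetric matrices, and let $k=n$. Suppose that $|f(s)-f(t)|\le L|s-t|$ on a set containing the eigenvalues of both. Then*

$$\|a-\tilde a\|_2\le L\|E\|_F. \tag{4}$$

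**Proof.** Let $D=f(\tilde S)-f(S)$. If $Sx=\lambda x$, then $f(S)x=f(\lambda)x$, and so

$$\|Dx\|_2=\|(f(\tilde S)-f(\lambda)I)x\|_2\le L\|(\tilde S-\lambda I)x\|_2=L\|Ex\|_2. \tag{5}$$

The inequality holds because, in an orthonormal eigenbasis of $\tilde S$, both matrices in parentheses are diagonal, with corresponding entries $f(\tilde\lambda_j)-f(\lambda)$ and $\tilde\lambda_j-\lambda$. Squaring (5) and summing over $x=x_1,\dots,x_n$ gives $\|D\|_F\le L\|E\|_F$, by (3). Since $\tilde a-a$ is the diagonal of $D$, its length is at most $\|D\|_F$. □

Thus no eigengap is needed, and repeated eigenvalues require no special treatment. The function $f$ need not be monotone, non-negative or differentiable. It need only be Lipschitz on the relevant range, as [8] also allows, so $f(\lambda)=\lambda^2$ is covered.

The constant cannot be improved. Equality holds in (4) when $f(\lambda)=L\lambda$ and $E$ is diagonal, as happens when a page with no out-links acquires one.

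### 4.2 Stability with fewer eigenvectors

The experiments in [8] use $k=20$ rather than $k=n$. Some gap at the cutoff is then necessary. For instance, with $k=1$ and $f(\lambda)=\lambda$, the matrices $\operatorname{diag}(1+\eta,1)$ and $\operatorname{diag}(1,1+\eta)$ have scores $(1+\eta,0)$ and $(0,1+\eta)$, however small $\eta>0$ is.

Given such a gap, it helps that (5) holds for each eigenvector separately. We can sum it over the retained eigenvectors alone, and so obtain a bound in the operator norm $\|E\|_2$.

THEOREM 2. *Let $S$ and $\tilde S=S+E$ be real symmetric matrices, and let $1\le k<n$. Suppose that*

$$\max\{\lambda_{k+1},\tilde\lambda_{k+1}\}\le\alpha<\beta\le\min\{\lambda_k,\tilde\lambda_k\},$$

*and that $f$ has Lipschitz constant $L$ on $[\beta,\max\{\lambda_1,\tilde\lambda_1\}]$. Then the scores computed from $k$ eigenvectors satisfy*

$$\|a-\tilde a\|_2\le\max\Big\{L,\frac{|f(\beta)|}{\beta-\alpha}\Big\}\cdot\min\big\{\|E\|_F,\sqrt{2k}\,\|E\|_2\big\}. \tag{6}$$

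We prove this in the Appendix. Gaps among the first $k$ eigenvalues do not enter the bound. For $f=1$ it is an estimate of Davis–Kahan type [4], and a similar minimum of two norms appears in the variant due to Yu, Wang and Samworth [10].

## 5. MATRIX FUNCTIONS AND SUBSPACE HITS

One might expect Theorem 1 to be weaker than inequality (1), since it concerns only diagonal entries. In fact the two are equivalent. Choose an orthogonal $Q$ such that $Q^TDQ$ is diagonal, and apply the theorem to $Q^TSQ$ and $Q^T\tilde SQ$. By (2), their scores differ by the diagonal of $Q^TDQ$, whose length is $\|D\|_F$. This gives (1). Our proof should therefore be compared with the proofs of (1) as well as with the proof in [8].

**The original proof.** The argument in [8] starts by changing basis differently on the two sides of $E$ and computing the resulting entries. This yields

$$\|E\|_F^2=\sum_{i,j}(\tilde\lambda_j-\lambda_i)^2(\tilde x_j^Tx_i)^2. \tag{7}$$

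It then expands every coordinate vector in both eigenbases and writes $\|a-\tilde a\|_2^2$ as a sum over three indices. A separate lemma, about an orthonormal family in $\mathbb R^{n^2}$, bounds that sum. None of these steps is needed in Section 4.1.

**The commutator proof.** The textbook argument [3, Section VII.5] first shows that $\|f(B)X-Xf(B)\|_F\le L\|BX-XB\|_F$, by diagonalizing $B$ and comparing entries. It then passes from one matrix to two by a block construction in dimension $2n$. Our proof needs neither the auxiliary inequality nor the larger space.

**The two-basis proof.** The most direct earlier argument known to us (cf. [9]) establishes (7), applies the same identity to $f(S)$ and $f(\tilde S)$, and compares the two double sums term by term. Its work lies in (7), which expresses the distance between two non-commuting matrices through the $n^2$ overlaps $\tilde x_j^Tx_i$. Our proof needs no such identity. Once $S$ is replaced by the scalar $\lambda$, the matrices being compared commute, and the inequality in the middle of (5) is true for *every* vector $x$. There are thus no overlaps to keep track of, and one sum suffices.

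The saving over this last proof is modest, since that proof is already short. The two are also related: writing (5) in coordinates and summing would reproduce the double sums. The simplification is that they never have to be derived. The intermediate statement (5) is also useful in its own right, as Theorem 2 shows.

## 6. SUMMARY

We proved the stability theorem for Subspace HITS, with its sharp constant, by working with one unperturbed eigenvector at a time. On each such vector, the change in $f(S)$ is at most $L$ times the change in $S$. Summing over an eigenbasis gives the theorem. Summing over the leading eigenvectors of the two matrices gives a bound for the truncated algorithm.

## Appendix: Proof of Stability with Fewer Eigenvectors

Let $g$ equal $0$ up to $\alpha$, equal $f$ from $\beta$ on, and interpolate linearly in between. On $(-\infty,\max\{\lambda_1,\tilde\lambda_1\}]$, it has Lipschitz constant $L'=\max\{L,|f(\beta)|/(\beta-\alpha)\}$. The scores computed from $k$ eigenvectors are the diagonals of $g(S)$ and $g(\tilde S)$.

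**Proof of Theorem 2.** Theorem 1, applied to $g$, gives $\|a-\tilde a\|_2\le L'\|E\|_F$.

For the other bound, put $D=g(\tilde S)-g(S)$. Let $P$ and $\tilde P$ be the orthogonal projections onto the spans of the first $k$ eigenvectors of $S$ and $\tilde S$. Since $g(S)(I-P)=0$ and $(I-\tilde P)g(\tilde S)=0$, we have $D(I-P)=\tilde PD(I-P)$. Using the symmetry of $D$,

$$\|D\|_F^2=\|DP\|_F^2+\|\tilde PD(I-P)\|_F^2\le\|DP\|_F^2+\|D\tilde P\|_F^2=\sum_{i=1}^k\big(\|Dx_i\|_2^2+\|D\tilde x_i\|_2^2\big).$$

Inequality (5), applied to $g$, gives $\|Dx_i\|_2\le L'\|E\|_2$. Exchanging $S$ and $\tilde S$ gives the same bound for $\|D\tilde x_i\|_2$. Hence

$$\|a-\tilde a\|_2\le\|D\|_F\le\sqrt{2k}\,L'\|E\|_2.\qquad\square$$
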